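# Breakdown of Distribution-Free Weight Matrices in Covariance Structure Analysis with S-Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariance structure can be fitted robustly in two stages: a robust scatter matrix is computed, and the model is fitted to it by minimum chi-square with a distribution-free weight matrix. S-estimators have been recommended for the first stage because the breakdown point of an M-estimator is at most $1/(p+1)$ in dimension $p$. We ask for the breakdown point of the weight matrix itself, as a functional at the normal distribution.

We treat S-estimators whose weight function is a smooth, nonincreasing, log-concave function of the squared distance, such as the biweight and the translated biweight. For $p\ge6$ ($p\ge4$ for the biweight), the breakdown point of the weight matrix is at most $c/(p-1)$, with an explicit constant $c\le e/4$. The constant is sharp as $p\to\infty$ for a fixed shape of loss function, and it is about .439 for the 50% biweight. The bound is below $1/(p+1)$, a value attained by the weight matrix of the Cauchy M-estimator.

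Under the same conditions the failure reaches the second stage. In scale invariant models with a free variance and a linear or tetrad constraint, any contamination fraction above $c/(p-1)$ can make the fitted matrix collapse or explode, although the S-estimator stays close to a positive definite member of the model. The population misfit due to one omitted factor, however strong, can be made arbitrarily small.

KEY WORDS: Breakdown point; Minimum chi-square; Sandwich covariance matrix; S-estimators; Two-stage estimators.

## 1 Introduction

Covariance structure models usually involve many variables, and the data are seldom free of bad cases. Yuan and Bentler (1995) proposed fitting the structure $\Sigma(\theta)$ to a robust scatter matrix $\hat\Sigma_n$ by minimizing

$$F_n(\theta)=(\hat\sigma_n-\sigma(\theta))^TM_n(\hat\sigma_n-\sigma(\theta)).\tag{1.1}$$

When $M_n$ is the inverse of the sandwich estimator of the asymptotic covariance matrix of $\hat\sigma_n$, the standard errors and the chi-square test are asymptotically distribution free. Because M-estimators tolerate at most a fraction $1/(p+1)$ of contamination (Maronna 1976), Yuan and Bentler advised using S-estimators in high dimensions. They remarked that the second stage keeps the global robustness of the first, provided that $M_n$ also has a high breakdown point. Does their $M_n$ meet this condition? One would expect so, since it is assembled from bounded functions evaluated at a high breakdown point estimator.

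The theory of multivariate S-estimators is due to Davies (1987) and Lopuhaä (1989). It was extended to structured covariances by Lopuhaä, Gares and Ruiz-Gazen (2023), and to the corresponding MM-estimators by Lopuhaä (2025). The breakdown results in these papers concern point estimates. Rocke (1996) showed that the usual S-estimators fail to reject distant points in high dimensions, and introduced the translated biweight as a remedy. Tatsuoka and Tyler (2000) and Kent and Tyler (2001) studied the uniqueness of redescending functionals.

That contamination on the descending part of a score function inflates the asymptotic variance is an old warning (Huber 1981). The closest work to ours is that of Salibián-Barrera and Zamar (2004) for location and Omelka and Salibián-Barrera (2010) for regression. They found contamination neighborhoods on which S- and MM-estimators are uniformly asymptotically normal, and observed a trade-off between the size of these neighborhoods and the breakdown point. He, Simpson and Portnoy (1990) introduced breakdown for test functionals, and Ke and Avella Medina (2026) studied threshold breakdown for location, scale and variance estimators. We know of no earlier determination of the breakdown point of the sandwich matrix of a multivariate S-estimator.

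We show that it is of order $1/p$, and that Rocke's modification does not lift it above $1/(p+1)$. The main difficulty is that an S-estimator is a global minimum. A root of the estimating equations with a singular derivative proves nothing, because the estimator might jump to another root first. We prove that the singularity is reached at the global minimum, with location and scatter estimated jointly.

For a symmetric matrix $\Sigma$ we write $\sigma=vech(\Sigma)$ for the vector of its nonduplicated elements and $\|\Sigma\|$ for its Frobenius norm. The coordinate vectors are $e_1,\ldots,e_p$, and $\delta_x$ is the point mass at $x$. Throughout, $p\ge2$.

Section 2 gives definitions and a basic inequality. Section 3 treats the weight matrix, Section 4 the two-stage estimator, and Section 5 the test. An example follows in Section 6. Proofs are collected in the appendix.

## 2 S-estimators and their weight matrices

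Write the loss function as $\rho(d)=R(d^2)$, and let $f=R'$ be the weight function. We take both the maximum of $\rho$ and its cutoff to be 1. Another cutoff only multiplies the scatter matrix by a constant.

Assumptions 2:

2.1. $R(0)=0$ and $R(1)=1$. The function $f$ is continuously differentiable and nonincreasing on $[0,\infty)$, positive on $[0,1)$, and zero on $[1,\infty)$.

2.2. $\log f$ is concave on $[0,1)$.

2.3. $0<b\le1/2$.

These assumptions are in force throughout. They hold for Tukey's biweight, $f(y)=3(1-y)_+^2$. They also hold for the translated biweight with any tuning, because $(\sqrt y-a)_+^2$ is convex in $y$ for $a\ge0$.

An *S-solution* at a distribution $P$ is a pair $(\mu,\Sigma)$ with $\Sigma>0$ that minimizes $\det\Sigma$ subject to

$$E_PR(y)\le b,\qquad y=(x-\mu)^T\Sigma^{-1}(x-\mu).\tag{2.1}$$

With $\beta=(\mu^T,\sigma^T)^T$, it satisfies $E_P\Psi(x,\beta)=0$, where

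$$\Psi(x,\beta)=\begin{pmatrix}2f(y)(x-\mu)\\ vech[\,2pf(y)(x-\mu)(x-\mu)^T-\{2yf(y)-R(y)+b\}\Sigma\,]\end{pmatrix}.$$

Let $A=E_P\,\partial\Psi/\partial\beta^T$ and $\Pi=var_P(\Psi)$. Let $C$ be the block of $A^{-1}\Pi A^{-T}$ belonging to $\sigma$, and let $M=C^{-1}$. At the empirical distribution, $M$ is the distribution-free weight matrix given by (3.5) to (3.7) of Yuan and Bentler (1995). We call $P$ *regular* if it has exactly one S-solution and $A$ is nonsingular there.

For a central distribution $P_0$, let $\mathcal N_\epsilon$ consist of all distributions $(1-\epsilon)P_0+\epsilon Q$. The S-solutions stay in a compact set of parameters over $\mathcal N_\epsilon$ whenever

$$\epsilon<b\quad\text{and}\quad(1-\epsilon)P_0(L)<1-b-\epsilon\ \text{ for every hyperplane }L.\tag{2.2}$$

For normal $P_0$ this requires only $\epsilon<b$.

Call $\epsilon$ *safe* if, over all $P\in\mathcal N_\epsilon$ and all their S-solutions, $A$ is nonsingular and the eigenvalues of $C$ stay in a compact subset of $(0,\infty)$. The *breakdown point $\epsilon^*$ of the weight matrix* is the supremum of the safe $\epsilon$.

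Our results involve one constant. Define $y_0$ by $R(y_0)=b$, and put

$$h=y_0f(y_0),\qquad J=\max_y\{-y^2f'(y)\},\qquad c=h/J.\tag{2.3}$$

Lemma A.1 shows that $c\le e/4<.68$. For the biweight,

$$c=\tfrac{27}{8}\{(1-b)^{2/3}-(1-b)\}<.44.\tag{2.4}$$

The first theorem says that there is a distance at which a sufficiently heavy cluster can never lie. It does not require normality, and it applies to empirical distributions.

**Theorem 2.1.** *If $P$ has mass at least $\epsilon$ at a point $x$, then at every S-solution the squared distance $y$ of $x$ satisfies*

$$-\epsilon y^2f'(y)\le h/(p-1).\tag{2.5}$$

*If (2.2) holds and $\epsilon>c/(p-1)$, then for some $x$ the distribution $(1-\epsilon)P_0+\epsilon\delta_x$ has more than one S-solution.*

So the estimator must jump as such a cluster moves outward. This alone does not bound $\epsilon^*$, since $C$ could be moderate on both sides of a jump.

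## 3 Breakdown of the weight matrix

Assumptions 3:

3.1. $P_0=N(\mu_0,\Sigma_0)$ with $\Sigma_0>0$.

3.2. Either $p\ge6$, or $f$ is the biweight and $p\ge4$.

### 3.1 S-estimators

The next theorem bounds $\epsilon^*$ and identifies the direction in which the weight matrix fails.

**Theorem 3.1.** *Under assumptions 3.1 and 3.2,*

$$\epsilon^*\le\frac{c}{p-1}<\frac1{p+1}.$$

*More precisely, for every vector $v\ne0$ there are regular distributions*

$$P_j=(1-\epsilon_j)P_0+\tfrac12\epsilon_j(\delta_{\mu_0+r_jv}+\delta_{\mu_0-r_jv}),$$

*with $\epsilon_j\le c/(p-1)$ and $r_j$ bounded, which have the following two properties.*

*(a) Their scatter matrices converge to*

$$\Sigma_\infty=\alpha_1\Sigma_0+\alpha_2\frac{vv^T}{v^T\Sigma_0^{-1}v},\tag{3.1}$$

*where $\alpha_1>0$ and $\alpha_2\ge0$ depend only on $p$, $R$ and $b$.*

*(b) Their weight matrices converge to a matrix $M_\infty$ whose null space is spanned by $vech(D)$, where*

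$$D=\frac{vv^T}{v^T\Sigma_\infty^{-1}v}-\frac1p\Sigma_\infty.\tag{3.2}$$

Each $P_j$ is regular, so the usual large sample theory for estimating equations applies, and $C$ is the actual asymptotic covariance matrix at $P_j$. The breakdown therefore cannot be avoided by estimating $C$ consistently in some other way. Since $c\le e/4$, it also cannot be avoided by letting $f$ vary with $p$ within assumptions 2.

For a fixed shape of loss function, no other contamination does appreciably more harm in high dimensions.

**Theorem 3.2.** *Under assumption 3.1, with $R$ and $b$ fixed,*

$$\epsilon^*=\frac cp+O(p^{-3/2})\qquad\text{as }p\to\infty.$$

### 3.2 Comparison with an M-estimator

One of the first stages used by Yuan and Bentler is the Cauchy M-estimator, with weight $(p+1)/(1+y)$ for both location and scatter. Define its sandwich matrix and its safe fractions as above.

**Theorem 3.3.** *Under assumption 3.1, every $\epsilon<1/(p+1)$ is safe for the Cauchy M-estimator.*

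Under assumptions 3, the usual ranking is thus reversed. Every S-estimator considered here has a distribution-free weight matrix that breaks down earlier than that of this M-estimator.

## 4 The two-stage estimator

A nearly singular weight matrix need not spoil the fitted model, so the second stage requires its own argument. Let $\mathcal S$ be the closure of the set of matrices $\Sigma(\theta)$. For regular $P$ with scatter matrix $\Sigma(P)$, let

$$F(P)=\min_{G\in\mathcal S}\ vech^T(\Sigma(P)-G)\,M\,vech(\Sigma(P)-G),\tag{4.1}$$

and let $\tilde\Sigma(P)$ be any minimizer. These are the population versions of the minimum of (1.1) and of the fitted matrix.

Assumptions 4:

4.1. $\mathcal S$ is invariant under multiplication by positive constants.

4.2. For some $v_0\ne0$, $\Sigma_0+tv_0v_0^T\in\mathcal S$ for all $t\ge0$.

4.3. Some linear combination $g$ of minors of one fixed order vanishes on $\mathcal S$ and, as a function of a symmetric matrix, has nonzero gradient at $\Sigma_0$.

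Assumption 4.2 holds if the model is correct and one unique variance is free. Assumption 4.3 holds if the model implies a homogeneous linear constraint, or a vanishing tetrad whose four covariances are not all zero at $\Sigma_0$.

**Theorem 4.1.** *Let assumptions 3 and 4 hold, and let $\epsilon>c/(p-1)$. In each of the following cases there are regular $P_j\in\mathcal N_\epsilon$ such that $\Sigma(P_j)$ converges to a positive definite member of $\mathcal S$, $F(P_j)\to0$, and the stated breakdown occurs.*

*(a) If $\mathcal S$ consists of positive semidefinite matrices, all eigenvalues of $\tilde\Sigma(P_j)$ except the largest tend to zero.*

*(b) If $\mathcal S$ is a linear space, $\|\tilde\Sigma(P_j)\|\to\infty$.*

The first stage nearly satisfies the model along these sequences, so unweighted least squares would give a fit with a positive definite limit. The breakdown is due entirely to the weight matrix.

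The fit is bounded over $\mathcal N_\epsilon$ for every safe $\epsilon<b$. Hence in case (b), for fixed $R$ and $b$, the contamination fraction at which the fit becomes unbounded is also $c/p+O(p^{-3/2})$.

## 5 Test

The minimum chi-square statistic is $n$ times the minimum of (1.1). Following He, Simpson and Portnoy (1990), we ask how much contamination can bring its functional $F(P)$ to the null value when the model is false.

**Theorem 5.1.** *Let assumptions 3 and 4.1 hold. Suppose that $\Sigma_0=G+vv^T$, where $G\in\mathcal S$ is positive definite and $v\ne0$. Then there are regular $P_j\in\mathcal N_{c/(p-1)}$ with $F(P_j)\to0$.*

Here $v$ is the loading vector of an omitted factor, and the bound does not depend on its size. By (3.1), this factor is relatively at least as strong in the limiting first stage as in $\Sigma_0$. The misfit disappears because it receives no weight.

## 6 An Example

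Table 1 evaluates our bounds at the normal distribution. Upper bounds are rounded up and lower bounds down.

Table 1. Breakdown point of the distribution-free weight matrix

| First stage | $p=5$ | $p=10$ | $p=20$ | $p=50$ |
|---|---|---|---|---|
| Biweight, $b=.50$: at most | .110 | .049 | .024 | .009 |
| Biweight, $b=.25$: at most | .064 | .029 | .014 | .006 |
| Cauchy: at least | .166 | .090 | .047 | .019 |

Yuan and Bentler fitted a model in which variables 1 and 2 measure one factor and variables 3 to 5 measure another. This model is scale invariant, has free unique variances, and implies $\sigma_{13}\sigma_{24}-\sigma_{14}\sigma_{23}=0$. Assumptions 4 thus hold at any of its members with $\sigma_{13}\ne0$. For a normal population and the 50% biweight, Theorem 4.1(a) shows that 11% contamination can drive four of the five eigenvalues of the positive semidefinite fit to zero.

Their data had 88 cases. Take any 88 points in five dimensions, with at most 38 on a hyperplane. Since $11/99>.110$, Theorem 2.1 shows that adding 11 identical cases at a suitable position makes the 50% biweight S-estimate nonunique.

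## 7 Discussion

A high breakdown point for the first stage does not make the distribution-free two-stage procedure highly robust. The reason can be seen in (A.3) below. The curvature of the objective in a shape direction is at most of order $1/p$, while a cluster of mass $\epsilon$ contributes negative curvature of order $\epsilon$.

The smallest eigenvalue of the quadratic form (A.3) is easy to compute and can serve as a diagnostic. One may also use the normal theory weight based on $\Sigma(P)^{-1}\otimes\Sigma(P)^{-1}$. It keeps the fit bounded under (2.2), although the minimized discrepancy is then no longer a distribution-free chi-square statistic.

Apart from Theorem 2.1, our results concern population functionals near a normal distribution, under least favorable contamination. They do not give rejection rates at a given sample size. We have not determined $\epsilon^*$ exactly for fixed $p$, and we have not treated MM-estimators or weight functions outside assumptions 2.

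## 8 Appendix

Put $w=1-R$, $f_0=f(0)$, and $\kappa=\sup_y\{-2yf'(y)-f(y)\}/f_0$. A pair satisfying (2.1) is called feasible. No pair with the minimal determinant satisfies (2.1) strictly, because its scatter matrix could then be shrunk. We use the theorem of Prékopa (1973) that integrating a log-concave function over some of its variables leaves a log-concave function.

**Lemma A.1.** *(a) $f\ge f_0w$, and $e^{f_0y}w(y)$ is nonincreasing and log-concave.*

*(b) If $Y\ge0$ and $ER(Y)=b$, then $EYf(Y)\le h$.*

*(c) $c\le e/4$, $c<2b$, and $\kappa c\le9/8$.*

*(d) Under assumption 3.2, there is $\bar\epsilon$ with $c/(p-1)<\bar\epsilon<b$ such that*

$$(1-b-\epsilon)^{1+2/p}>\kappa\epsilon\qquad\text{for }0\le\epsilon\le\bar\epsilon.\tag{A.1}$$

*Proof.* (a) By log-concavity, $w(y)/f(y)=\int_0^\infty f(y+s)/f(y)\,ds$ is nonincreasing on $[0,1)$. So $-(\log w)'=f/w$ is nondecreasing, and it starts at $f_0$.

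(b) The function $\eta(y)=-yf'(y)/f(y)$ is nondecreasing. The derivative of $yf(y)$ with respect to $R(y)$ is $1-\eta(y)$. Hence $yf(y)$ is a concave function of $R(y)$, and Jensen's inequality applies.

(c) Let $yf(y)$ attain its maximum $h_1$ at $y_1$. Then $\eta(y_1)=1$, so $f(y)\le f(y_1)e^{1-y/y_1}$. Integration gives $h_1\ge1/e$. Choose $y_2>y_1$ with $f(y_2)=f(y_1)/e$. Log-concavity gives $-f'(y_2)/f(y_2)\ge1/(y_2-y_1)$, and therefore

$$J\ge\frac{y_2^2f(y_1)}{e(y_2-y_1)}\ge\frac{4h_1}{e}\ge\frac4{e^2}.$$

Since $h\le h_1$ and $h\le R(y_0)=b$, the first two bounds follow.

Only points with $\eta=\eta(y)>1/2$ matter for $\kappa$. At such a point, $1=\int f\le yf_0(1+1/\eta)$ and $f(y)\le J/(y\eta)$. Thus

$$(2\eta-1)f(y)\le Jf_0(2-1/\eta)(1+1/\eta)\le\tfrac94Jf_0.$$

It follows that $\kappa c\le9h/4\le9/8$.

(d) By monotonicity and continuity it suffices to check (A.1) at $\epsilon=c/(p-1)$, which is less than $b$. If $p\ge6$, the left side is at least $.364^{4/3}>.25$ and the right side is at most $9/40$. For the biweight $\kappa=4/5$. If $p\ge4$, the left side is then at least $.353^{3/2}>.2$ and the right side is below $.12$. ∎

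The next lemma is of a standard kind (see Lopuhaä 1989).

**Lemma A.2.** *Under (2.2), every $P\in\mathcal N_\epsilon$ has an S-solution, and all these solutions lie in one compact set of pairs with $\Sigma>0$. If $P_j\to P$ weakly in $\mathcal N_\epsilon$, every limit point of S-solutions at $P_j$ is an S-solution at $P$.*

*Proof.* As $\epsilon<b$, a pair $(0,tI)$ with $t$ large is feasible for all $P$. This bounds the determinants that need to be considered. Every feasible pair satisfies $(1-\epsilon)P_0(y<1)\ge1-b-\epsilon$, so its ellipsoid $\{y<1\}$ meets a fixed ball. Its shortest axis is bounded below, since otherwise a limiting hyperplane would violate (2.2). The other axes and the center are then bounded. This gives compactness and existence.

Limits of feasible pairs are feasible. By (2.2), a feasible pair also has $P(0<y<1)>0$. Any inflation of its scatter matrix therefore makes it strictly feasible at $P$, and hence feasible at $P_j$ for large $j$. This proves the last statement. ∎

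We next express $A$ and $\Pi$ in local coordinates. At an S-solution put $z=\Sigma^{-1/2}(x-\mu)$, $y=|z|^2$, and $\gamma=E_Pyf(y)$. Write nearby parameters as

$$\mu+\Sigma^{1/2}m,\qquad\Sigma^{1/2}\exp(\Delta+tI)\Sigma^{1/2},\qquad tr\,\Delta=0.$$

Let $\xi=(m,\Delta)$, and let $\ell$ be the loss minus $b$ in these coordinates. For $t=0$, $E_P\ell$ is minimized at $\xi=0$. Along $s\xi$ the squared distance is

$$y-s(z^T\Delta z+2m^Tz)+s^2(|m|^2+2m^T\Delta z+\tfrac12z^T\Delta^2z)+O(s^3).$$

Consequently

$$E_Pf(y)z=0,\qquad E_Pf(y)zz^T=\frac\gamma pI,\qquad E_PR(y)=b,\tag{A.2}$$

and the Hessian in $\xi$ is the nonnegative quadratic form

$$H(m,\Delta)=2|m|^2E_Pf(y)+\frac\gamma p\|\Delta\|^2+E_Pf'(y)(z^T\Delta z+2m^Tz)^2.\tag{A.3}$$

Both $\Psi$ and $(\partial_\xi\ell,\ell)$ are nonsingular linear transforms of the functions

$$f(y)z,\qquad f(y)(zz^T-yI/p),\qquad R(y)-b,\tag{A.4}$$

where the middle entry is regarded as a traceless symmetric matrix. The transforms depend smoothly on the parameter and not on $x$, so they leave the sandwich at a root unchanged. In the coordinates $(\xi,t)$ we may therefore take

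$$A=\begin{pmatrix}H&*\\0&-\gamma\end{pmatrix},\qquad\Pi=var_P(\partial_\xi\ell,\ell).\tag{A.5}$$

**Lemma A.3.** *Let $P_0$ be normal and $\epsilon<b$. Over all S-solutions in $\mathcal N_\epsilon$, the quantities $A$, $\Pi$, $\Pi^{-1}$ and $1/\gamma$ are bounded. If $H$ is uniformly positive definite, then $\epsilon$ is safe.*

*Proof.* All the integrands are bounded. By Lemma A.2, the normal component gives $z$ a density that is uniformly bounded below on $|z|\le2$. The coordinates of (A.4) are linearly independent on that ball and have mean zero. This bounds $\Pi$ and $\gamma$ below. The last statement follows from (A.5), since the change of coordinates and its inverse have bounded derivatives. ∎

**Proof of Theorem 2.1:** Let the atom have standardized position $\sqrt y\,a$ with $|a|=1$. In (A.3) take $m=0$ and $\Delta=aa^T-I/p$. Since $f'\le0$,

$$0\le\frac\gamma p\cdot\frac{p-1}p+\epsilon y^2f'(y)\Big(\frac{p-1}p\Big)^2.$$

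Lemma A.1(b) gives $\gamma\le h$, and (2.5) follows.

Now suppose that the S-solution is unique for every $x$. By Lemma A.2, the squared distance $y(x)$ of the atom is continuous and tends to infinity with $|x|$. Let $(\mu',\Sigma')$ minimize the determinant subject to $(1-\epsilon)E_{P_0}R\le b$; it exists by the proof of that lemma. This pair is the S-solution when $x=\mu'$, so $y(\mu')=0$. Hence $y(x)$ somewhere equals a maximizer of $-y^2f'(y)$. At that point (2.5) gives $\epsilon\le c/(p-1)$, a contradiction. ∎

For Theorem 3.1 we need three lemmas about

$$P_{\epsilon,r}=(1-\epsilon)N(0,I)+\tfrac12\epsilon(\delta_{re_1}+\delta_{-re_1}),\qquad0\le\epsilon\le\bar\epsilon,\quad r\in\mathbb R.$$

Assumption 3.2 is in force in all three, and $X=(X_1,X_\perp)$ denotes a standard normal vector.

**Lemma A.4.** *Every S-solution at $P_{\epsilon,r}$ has $\mu=0$ and $\Sigma^{-1}=diag(k,l,\ldots,l)$ with $k\le l$.*

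*Proof.* We first use Steiner symmetrization. Take a unit vector $a\perp e_1$, and write $x=x'+sa$ with $x'\perp a$. The squared distance has the form $\alpha(s-\lambda(x'))^2+q(x')$, where $\alpha>0$, $\lambda$ is affine and $q\ge0$. Replacing $\lambda$ by zero preserves the determinant. It does not increase the distances of the atoms, which have $s=0$.

Among intervals of a given length, the centered one has strictly the largest normal probability. So the replacement strictly increases the conditional expectation of $w$ given $x'$ whenever $q(x')<1$ and $\lambda(x')\ne0$. Minimality forces $\lambda\equiv0$. The solution is thus invariant under all reflections fixing $e_1$, which means that $\mu=ue_1$ and $\Sigma^{-1}=diag(k,l,\ldots,l)$.

Suppose that $k>l$, and replace $\Sigma^{-1}$ by $diag(l,k,l,\ldots,l)$. The distances of the atoms do not increase. The density of $(|X_1-u|,|X_2|)$ at $(s,t)$ is proportional to $e^{-(s^2+t^2)/2}\cosh(us)$. For $s>t$ it is at least as large at $(s,t)$ as at $(t,s)$, and $ls^2+kt^2\le ks^2+lt^2$. Pairing these two points shows that the normal expectation of $R$ does not increase either. The new pair is then an S-solution. As $p\ge3$, this contradicts the form just obtained. So $k\le l$.

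It remains to show that $u=0$. Let

$$W(u)=Ew(k(X_1-u)^2+l|X_\perp|^2),\qquad\zeta=\frac{f_0k}{1+2f_0k}.$$

The quadratic form $x_1^2/2+f_0k(x_1-u)^2-\zeta u^2$ is nonnegative, and hence convex. By Lemma A.1(a) and Prékopa's theorem, the even function $e^{\zeta u^2}W(u)$ is log-concave. Therefore

$$W(u)\le e^{-\zeta u^2}W(0).\tag{A.6}$$

Put $\tau=1-b-\epsilon$. Feasibility, Lemma A.1(a) and $k\le l$ give

$$\tau\le(1-\epsilon)W(u)\le W(0)\le Ee^{-f_0k|X|^2}=(1+2f_0k)^{-p/2},$$

so that $\zeta\ge f_0k\tau^{2/p}$. By (A.6), moving the center to zero raises the normal contribution to $E_Pw$ by at least $\tau^{1+2/p}f_0ku^2$.

The second derivative of $d\mapsto w(d^2)$ is at most $2\kappa f_0$. So the same move lowers the contribution of the two atoms by at most $\epsilon\kappa f_0ku^2$. By (A.1), the centered pair would be strictly feasible unless $u=0$. ∎

At such a solution, the normal component of $z$ is $Z\sim N(0,diag(k,l,\ldots,l))$. Put $Y=|Z|^2$ and $\Delta_1=e_1e_1^T-I/p$. The atoms have squared distance $kr^2$.

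**Lemma A.5.** *At every S-solution of $P_{\epsilon,r}$, the null space of $H$ is contained in the span of $(0,\Delta_1)$.*

*Proof.* The form $H$ is invariant under a sign change of the first coordinate and under orthogonal transformations of the others. This group acts irreducibly and inequivalently on the following five subspaces, whose direct sum is the whole space:

- $m$ parallel to $e_1$;
- $m$ orthogonal to $e_1$;
- multiples of $\Delta_1$;
- matrices $e_1a^T+ae_1^T$ with $a\perp e_1$;
- traceless matrices supported on $e_1^\perp$.

So $H$ is block diagonal, and each block is a multiple of the identity. It suffices to find a positive value in every block except the third.

Let $k_j=var(Z_j)$. For $B=1$, or $B=Z_i^2$ with $i\ne j$, integration by parts gives

$$E[\{f(Y)+2f'(Y)Z_j^2\}B]=E[f(Y)Z_j^2B]/k_j>0.\tag{A.7}$$

Take $\Delta=e_ie_j^T+e_je_i^T$ with $i\ge2$ and $j\ne i$. The atoms have $z_i=0$, so (A.2) gives $\gamma/p=(1-\epsilon)Ef(Y)Z_i^2$. Then $H(0,\Delta)$ is $2(1-\epsilon)$ times (A.7) with $B=Z_i^2$. This covers the last two blocks.

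For $j\ge2$, $H(e_j,0)$ is $2(1-\epsilon)$ times (A.7) with $B=1$, plus $2\epsilon f(kr^2)$. This covers the second block.

Finally, by the bounds in Lemma A.4, shifting the center from zero to $ue_1$ raises $E_PR$ by at least $\tau(1-e^{-\zeta u^2})-\epsilon\kappa f_0ku^2$. By (A.1), this has a positive second derivative at zero. ∎

**Lemma A.6.** *Let $V(\epsilon,r)$ be the minimal value of $\log\det\Sigma$. If $V(\epsilon,\cdot)$ is differentiable at $r$, then $P_{\epsilon,r}$ has only one S-solution.*

*Proof.* For an S-solution, put $y=kr^2$ and $q=\epsilon yf(y)/\gamma$. We first show, by an envelope argument, that all solutions have the same $q$.

For $r'$ near $r$, choose $t(r')$ so that $(0,e^{t(r')}\Sigma)$ satisfies (2.1) with equality at $P_{\epsilon,r'}$. Implicit differentiation gives $t(r)=0$ and $rt'(r)=2q$. Moreover,

$$V(\epsilon,r')\le V(\epsilon,r)+p\,t(r'),$$

with equality at $r'=r$. Hence $r\,\partial V/\partial r=2pq$, as required.

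By (A.2),

$$pq=1-\frac{Ef(Y)Z_1^2}{Ef(Y)Z_2^2}.$$

So all solutions share both $kl^{p-1}$ and the ratio $\phi=Ef(Y)Z_1^2/Ef(Y)Y$. We finish by showing that, in the region $k\le l$, $\phi$ increases strictly with $k$ and decreases with $l$.

In polar coordinates, $\phi$ is the mean of $U=Z_1^2/Y$ under a density on $(0,1)$ proportional to

$$U^{-1/2}(1-U)^{(p-3)/2}L(s),\qquad s=\frac Uk+\frac{1-U}l,$$

where

$$L(s)=\int_0^\infty y^{p/2}f(y)e^{-sy/2}dy.$$

The function $\chi=-L'/L$ is positive and decreasing, because a Laplace transform is log-convex. Also $f(e^t)$ is log-concave in $t$, by assumptions 2.1 and 2.2. Substituting $y=e^t$ and applying Prékopa's theorem shows that $L(e^u)$ is log-concave in $u$. Thus $s\chi(s)$ is nondecreasing.

When $k\le l$, $s$ is nondecreasing in $U$ and $U/s$ is strictly increasing. Therefore

$$\frac{\partial\log L}{\partial(1/k)}=-\frac Us\,s\chi(s)$$

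is strictly decreasing in $U$, while

$$\frac{\partial\log L}{\partial(1/l)}=-(1-U)\chi(s)$$

is increasing in $U$. The derivatives of $\phi$ with respect to $1/k$ and $1/l$ are the covariances of $U$ with these two functions. They are negative and positive, respectively. So $\phi$ is one-to-one on the arc where $kl^{p-1}$ is fixed and $k\le l$. ∎

**Proof of Theorem 3.1:** By affine equivariance, take $P_0=N(0,I)$ and $v=e_1$. Call $(\epsilon,r)$ regular when $P_{\epsilon,r}$ is. By (A.5), this means that the S-solution is unique and $H>0$. We use three facts.

First, the regular points form a relatively open subset of $[0,\bar\epsilon]\times\mathbb R$, on which the solution is continuously differentiable. This follows from Lemma A.2 and the implicit function theorem.

Second, there is $\bar r$ such that for $|r|\ge\bar r$ the atoms have $y>1$ throughout the compact set of Lemma A.2. In that range neither the solutions nor $H$ depend on $r$. So $r$ can be restricted to a compact interval.

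Third, every $(0,r)$ is regular. The solution is unique by Lemma A.6, and hence spherical. The form $H$ is then a multiple of the identity on all traceless matrices, and Lemma A.5 makes $H$ positive definite.

Let $\epsilon_0$ be the supremum of those $\epsilon\le\bar\epsilon$ for which all of $[0,\epsilon]\times\mathbb R$ is regular. The three facts give $\epsilon_0>0$. For $0<\epsilon<\epsilon_0$, the squared distance $kr^2$ runs continuously from zero to infinity with $r\ge0$. The proof of (2.5) applies to the two atoms together, since they have the same value of $z^T\Delta_1z$. Hence $\epsilon J\le h/(p-1)$, and

$$\epsilon_0\le c/(p-1)<\bar\epsilon.$$

Suppose that $H$ were uniformly positive definite on $[0,\epsilon_0)\times\mathbb R$. By Lemma A.3 and (A.5), $A^{-1}$ would be bounded there, and the solution would be Lipschitz in $(\epsilon,r)$. It would extend continuously to $\epsilon=\epsilon_0$. By Lemma A.2 the extension consists of S-solutions, and it has $H>0$. By the implicit function theorem it is differentiable in $r$.

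Then $V(\epsilon_0,\cdot)$ is differentiable, and Lemma A.6 excludes any other solution. So every $(\epsilon_0,r)$ is regular. The first two facts now contradict the definition of $\epsilon_0$.

There are therefore regular points $(\epsilon_j,r_j)$, with $\epsilon_j<\epsilon_0$ and $|r_j|\le\bar r$, at which the smallest eigenvalue of $H$ tends to zero. Pass to a subsequence along which the points and their solutions converge. The limit is an S-solution with singular $H$. Lemma A.4 gives (3.1), and by Lemma A.5 the null space of $H$ is exactly the span of $(0,\Delta_1)$.

Central symmetry makes $A$ and $\Pi$ block diagonal between location and scatter. In local coordinates, then, $M=A_{22}^T\Pi_{22}^{-1}A_{22}$, where the subscript denotes the scatter block. This converges by Lemma A.3. By (A.5), the null space of the limit is spanned by $(\Delta,t)=(\Delta_1,0)$. In the original coordinates this direction is $\Sigma_\infty^{1/2}\Delta_1\Sigma_\infty^{1/2}=D$.

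Thus $C$ is unbounded on $\mathcal N_{c/(p-1)}$. The inequality $c/(p-1)<1/(p+1)$ follows from $c\le e/4$ when $p\ge6$, and from (2.4) for the biweight. ∎

**Proof of Theorem 3.2:** Only a lower bound is needed. Take $P_0=N(0,I)$, $p$ large, and $\epsilon\le1/p$. The letter $K$ denotes constants depending only on $R$ and $b$. At any S-solution of any $P\in\mathcal N_\epsilon$, the normal component of $z$ is $Z\sim N(\nu,G)$, where $G=\Sigma^{-1}$. Put $Y=|Z|^2$.

For a unit vector $a$, (A.2) and Lemma A.1 give

$$(1-\epsilon)f_0E[w(Y)(a^TZ)^2]\le h/p,$$

while $0\le w\le1$ and $Ew(Y)\ge1/4$. There is an absolute constant $\delta>0$ such that every normal variable with second moment one lies in $(-\delta,\delta)$ with probability at most $1/8$. Hence $E[w(Y)(a^TZ)^2]\ge\delta^2E(a^TZ)^2/8$. It follows that

$$G+\nu\nu^T\le(K/p)I,\qquad var(Y)=2\,tr\,G^2+4\nu^TG\nu\le K/p.\tag{A.8}$$

Since $f'$ is bounded, $|ER(Y)-R(EY)|\le K/p$. Also $|ER(Y)-b|\le K/p$ and $f(y_0)>0$. Therefore

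$$|EY-y_0|\le K/p,\qquad\gamma\ge h-Kp^{-1/2}.\tag{A.9}$$

Let $y'=y_0-1/(pf(y_0))$. Concavity of $R$ gives $R(y')\le b-1/p$, and by Jensen's inequality the pair $(0,(p/y')I)$ is feasible. Thus $\det G\ge(y'/p)^p$. Together with (A.8) and (A.9), this shows that the eigenvalues $x_i$ of $pG/y_0$ satisfy

$$x_i\le K,\qquad\sum_i(x_i-1)\le K,\qquad\sum_i\log x_i\ge-K.$$

On $(0,K]$, $x-1-\log x$ is at least a positive multiple of $(x-1)^2$. So $\|G-(y_0/p)I\|\le K/p$.

For traceless $\Delta$, the variable $Z^T\Delta Z+2m^TZ$ has mean $tr(G\Delta)+\nu^T\Delta\nu+2m^T\nu$ and variance $2\,tr\{(G\Delta)^2\}+4(m+\Delta\nu)^TG(m+\Delta\nu)$. Its second moment is consequently at most $K(\|\Delta\|^2/p^2+|m|^2/p)$. For a contaminating point,

$$(z^T\Delta z+2m^Tz)^2\le(1+p^{-1/2})y^2\|\Delta\|^2+4(1+p^{1/2})y|m|^2.$$

Insert these bounds in (A.3), and use $E_Pf\ge f_0(1-b)\ge f_0/2$. The result is

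$$H(m,\Delta)\ge\Big(\frac hp-\epsilon J-Kp^{-3/2}\Big)\|\Delta\|^2+(f_0-Kp^{-1/2})|m|^2.$$

By Lemma A.3, every $\epsilon<c/p-Kp^{-3/2}/J$ is safe. ∎

**Proof of Theorem 3.3:** Dümbgen and Tyler (2005) proved that the Cauchy functional has breakdown point $1/(p+1)$ at distributions giving no mass to hyperplanes. For smaller $\epsilon$ it is thus well defined on $\mathcal N_\epsilon$ and stays in a compact set.

We standardize by this functional and use the embedding of Kent and Tyler (1991). Let $\tilde z=(z^T,1)^T$ and $U=\tilde z/|\tilde z|$. The Cauchy loss is

$$(p+1)\log(\tilde z^TB^{-1}\tilde z)+\log\det B,\qquad B=\begin{pmatrix}\Sigma+\mu\mu^T&\mu\\\mu^T&1\end{pmatrix}.$$

It is unchanged by rescaling $B$, so $B=\exp\Delta$ with $tr\,\Delta=0$ provides local coordinates. The first and second derivatives in the direction $\Delta$ are

$$-(p+1)U^T\Delta U\qquad\text{and}\qquad(p+1)\{|\Delta U|^2-(U^T\Delta U)^2\}.$$

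Both are bounded, and the second is nonnegative at every point. For $\Delta\ne0$, both are nonzero almost surely under the normal component. By compactness, that component alone bounds $A$ and $\Pi$ below by positive multiples of the identity. Hence the sandwich and its inverse are bounded, and so are $C$ and $M$. ∎

**Proof of Theorem 4.1:** Choose $\delta>0$ so that

$$\{1-c/(p-1)\}(1+2\delta)^{-p/2}\ge1-\epsilon.$$

If $\Sigma_0\le\Sigma'\le(1+2\delta)\Sigma_0$, the density of $N(\mu_0,\Sigma')$ is at least $(1+2\delta)^{-p/2}$ times that of $P_0$. So the distributions obtained by applying Theorem 3.1 to $N(\mu_0,\Sigma')$ belong to $\mathcal N_\epsilon$.

Let $T=\Sigma_0+tv_0v_0^T$, with $t>0$ in case (a) and $t$ real in case (b). Then $T\in\mathcal S$. Exclude the finitely many $t$ for which the gradient $\nabla g(T)$ is zero. Minors are affine along rank one directions, so

$$g(T+svv^T)=s\,v^T\nabla g(T)v.\tag{A.10}$$

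There are $v$ arbitrarily close to $v_0$ with $v^T\nabla g(T)v\ne0$. For such a $v$, close enough to $v_0$, the matrix

$$\Sigma'=(1+\delta)(T-tvv^T)$$

lies between $\Sigma_0$ and $(1+2\delta)\Sigma_0$. Apply Theorem 3.1 to $\Sigma'$ and $v$. As $v\to v_0$ with $t$ fixed, the resulting $\Sigma_\infty$ tends to

$$\Sigma_*=(1+\delta)\Big\{\alpha_1\Sigma_0+\alpha_2\frac{v_0v_0^T}{v_0^T\Sigma_0^{-1}v_0}\Big\}.$$

This is a positive definite member of $\mathcal S$, and it does not depend on $t$.

The limit of the quadratic form in (4.1) vanishes exactly on the line

$$\Sigma_\infty+\mathbb RD=\{G=xT+svv^T:\ tr(\Sigma_\infty^{-1}G)=p\}.\tag{A.11}$$

By (A.10) and the homogeneity of $g$, a matrix $xT+svv^T$ in $\mathcal S$ has $x=0$ or $s=0$. Whenever the denominator is nonzero, put

$$T_*=\frac{pT}{tr(\Sigma_\infty^{-1}T)}.$$

(a) Here $T_*$ lies in $\mathcal S$ and on the line (A.11), so $F(P_j)\to0$. The matrix $D$ is indefinite, and hence the form $M_\infty$ is positive on the nonzero members of the closed cone $\mathcal S$. It follows that the $\tilde\Sigma(P_j)$ are bounded and that their limit points lie on (A.11). Each limit point is $T_*$ or a multiple of $vv^T$. In either case its second largest eigenvalue is at most

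$$\frac{p\|\Sigma_0\|}{t\,v_0^T\Sigma_\infty^{-1}v_0}.$$

Let $t\to\infty$. For each $t$, take $v$ sufficiently close to $v_0$ and then $j$ sufficiently large. The resulting sequence has the asserted properties.

(b) Now (A.10) shows that $vv^T\notin\mathcal S$. So $\mathcal S$ meets the span of $T$ and $vv^T$ only in the multiples of $T$. Let $t_0$ be the unique value of $t$ with $tr(\Sigma_*^{-1}T)=0$.

For $t\ne t_0$ and $v$ close to $v_0$, we have $tr(\Sigma_\infty^{-1}T)\ne0$. Since $tr(\Sigma_\infty^{-1}D)=0$, it follows that $D\notin\mathcal S$. Thus $M_\infty$ is positive definite on $\mathcal S$, $F(P_j)\to0$, and $\tilde\Sigma(P_j)\to T_*$.

Let $t\to t_0$, choosing $v$ and $j$ as before. The numerator of $T_*$ has a nonzero limit and its denominator tends to zero. Hence $\|T_*\|\to\infty$. ∎

**Proof of Theorem 5.1:** Apply Theorem 3.1 to $\Sigma_0$ and $v$. The matrix $pG/tr(\Sigma_\infty^{-1}G)$ belongs to $\mathcal S$. It lies in the span of $\Sigma_0$ and $vv^T$, and its product with $\Sigma_\infty^{-1}$ has trace $p$. So it lies on $\Sigma_\infty+\mathbb RD$. Using it as a candidate in (4.1) gives $F(P_j)\to0$. ∎
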